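# Worst-Case Learning of Spatially Varying Causal DAGs Takes Factorial Time under Randomized SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The SpaDAG model of Back and Choi (2026) places a causal DAG on each triangle of a tissue section, with shared error variances but no shared topological ordering. It is identifiable when all edge coefficients vary on some one triangle. We study how far this guarantee extends and what it costs to use. Given the exact covariances of an identifiable model on $p$ genes, the local DAGs can be recovered by trying $p!$ orderings. We prove that, under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm reduces this to $(p!)^{1-\varepsilon}$ on meshes of polynomial size. Under a prior-mass condition, the same lower bound holds for posterior sampling, even though polynomially many spots determine the causal orderings. Two triangles already let an equivalence class encode the solution set of any satisfiable formula in conjunctive normal form, and they make deciding identifiability coNP-complete. For generic edge strengths, we give a necessary and sufficient graphical condition for identifiability. A four-gene example shows that genericity cannot be dropped.

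## 1 Introduction

**Scientific background.** Which of two genes is upstream can depend on the region of a tissue. SpaDAG (Back and Choi, 2026) accommodates this by requiring acyclicity only within each triangle of a mesh. Its identifiability theorem uses one triangle on which every edge coefficient varies. That triangle reveals the error variances, and the variances then orient the graphs everywhere else. The hypothesis fails as soon as each triangle has one mechanism that is locally constant. It is then natural to ask whether partial information from different triangles can be combined, and whether an algorithm can combine it.

**Motivating example: a reversal that the data cannot confirm.** Take four genes and two triangles. Suppose that both triangles carry the same complete DAG and that each of its six coefficients varies somewhere. Among models with a single DAG, this one is identifiable. Example 1 shows that it can nevertheless have exactly the distribution of a SpaDAG model in which two edges reverse between the triangles.

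**Existing results.** Varying coefficients give sufficient conditions for identifiability in Zhou et al. (2022, 2023) and in Back and Choi (2026). Chang and Taskin (2026) study what heterogeneous graphs reveal about a shared ordering. Equal or known error variances also identify a Gaussian DAG, and they permit polynomial-time recovery (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014; Ghoshal and Honorio, 2018).

Finding a sparsest Bayesian network is NP-hard even in large samples (Chickering et al., 2004). For a single DAG, however, the orderings need not be enumerated. A decomposable score can be optimized in time $2^p$, and a modular posterior can be sampled in time $3^p$, up to polynomial factors (Silander and Myllymäki, 2006; Talvitie et al., 2019).

Lower bounds of the form $2^{\Omega(p\log p)}$ are known under the Exponential Time Hypothesis for abstract ordering constraints (Lokshtanov et al., 2011; Kim and Gonçalves, 2013). They leave the constant in the exponent open. Gutin and Wahlström (2016) use SETH to obtain sharp constants for a different problem, workflow satisfiability. We know of no earlier factorial lower bound for learning an identifiable causal model.

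**Our contribution.** The main result is that enumerating orderings is optimal for SpaDAG in the worst case, including the constant in the exponent, under randomized SETH (Theorem 3). Under a prior-mass condition, the bound extends to every posterior sampler, whatever moves it uses (Theorem 4). The reason is that the shared variances encode an ordering, while acyclicity on each triangle imposes a separate logical constraint on it. We also describe the equivalence classes exactly, give the exact condition for generic identifiability, and show that hardness begins at two triangles.

Section 2 treats identifiability, Section 3 the lower bounds, Section 4 posterior inference, and Section 5 the limitations. Complete proofs follow in the Supplementary Material, whose sections carry the prefix S.

## 2 Equivalence of spatially varying causal DAGs

### 2.1 The SpaDAG model

Let $\mathcal T$ be a triangulation with $m$ closed triangles and connected union $\Omega$. A *parameter* $\theta=(\alpha,B,\sigma^2)$ specifies

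$$X=\alpha(s)+B(s)X+\epsilon,\qquad \epsilon\sim N\{0,\operatorname{diag}(\sigma^2)\},\qquad s\in\Omega .$$

The functions $\alpha$ and $B=(\beta_{jk})$ are continuous and are affine on each triangle, and the variances are positive. The graph $G_K$ contains $k\to j$ when $\beta_{jk}\not\equiv0$ on the triangle $K$, and it must be acyclic. We write $\Sigma(s)$ for the covariance of $X$ given $s$, and $\Theta(s)=\Sigma(s)^{-1}$.

Two parameters are *equivalent* if they give the same distribution at every $s$. A parameter is *identifiable* if no other parameter on $\mathcal T$ is equivalent to it. As in Back and Choi (2026), faithfulness is not imposed. They prove identifiability when the following holds on some triangle $\mathcal U$.

**Condition 1.** *For each gene $k$ and each non-empty set $S$ of its children, $\sum_{j\in S}\beta_{jk}^2/\sigma_j^2$ is non-constant on $\mathcal U$.*

On a triangle, this means that no edge has a constant coefficient.

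### 2.2 The equivalence class

For an ordering $\pi$ of the genes, regress each gene on its predecessors at location $s$. Let $B^\pi(s)$ collect the coefficients and $v^\pi(s)$ the residual variances. Choose any $s_K\in K$ and put

$$U_K(s)=\{I-B(s_K)\}^{-1}\{I-B(s)\}.$$

Let $R_K$ be the DAG containing $k\to j$, for $j\ne k$, when the $(j,k)$ entry of $U_K$ is not identically zero on $K$. Define

$$V_K=\{v^\pi(s_K):\pi\text{ is a topological ordering of }R_K\}.$$

**Proposition 1.** *Sending a parameter to its vector of error variances is a bijection from the equivalence class of $\theta$ onto $\bigcap_K V_K$. Distinct members of the class have different graphs on every triangle.*

Condition 1 makes one of the sets $V_K$ a singleton. In general, all of them can be large while their intersection is a single point.

In computational statements, the *exact covariances* are supplied as the rational coefficients of $\Theta$, which is quadratic on each triangle. We write $L$ for the input length.

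**Proposition 2.** *From the exact covariances of $\theta$, all equivalent pairs $(B,\sigma^2)$ can be listed in time $p!\,L^{O(1)}$. One such pair can be found in time $L^{O(1)}$ if Condition 1 holds on some triangle, or if the graphs $G_K$ share a topological ordering.*

### 2.3 Identifiability for generic edge strengths

Call an edge $k\to j$ *free* if $\beta_{jk}$ is a nonzero constant on all of $\Omega$ and no $G_K$ contains another directed path from $k$ to $j$.

**Theorem 1.** *A parameter with a free edge is not identifiable. If $\theta$ has no free edge, then for Lebesgue-almost every $\lambda\in\mathbb R^{p\times p}$, the parameter with coefficients $\lambda_{jk}\beta_{jk}(\cdot)$ is identifiable.*

Rescaling by nonzero constants preserves the graphs and the regions on which each coefficient is constant. Theorem 1 therefore settles generic identifiability for every such configuration, including those in which Condition 1 fails on all triangles. The exceptional set of rescalings can be non-empty.

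**Example 1.** Let $K_1$ and $K_2$ share a side. On each triangle, let $t$ be the hat function of the vertex opposite that side. Take $\alpha=0$, $\sigma^2=(3,5/3,3/5,1/3)$, and the following coefficients.

| | $\beta_{21}$ | $\beta_{31}$ | $\beta_{41}$ | $\beta_{32}$ | $\beta_{42}$ | $\beta_{43}$ |
|---|---|---|---|---|---|---|
| $K_1$ | $1/3+t$ | $(2+t)/5$ | $(1-t)/3$ | $-1/5$ | $1/3$ | $t-1/3$ |
| $K_2$ | $1/3$ | $2/5$ | $1/3$ | $t-1/5$ | $(1+t)/3$ | $-1/3$ |

Both triangles carry the same complete DAG, no edge is free, and Condition 1 holds with $\mathcal U=\Omega$. Yet the same distribution arises from independent standard normal errors $e_j$ and

$$
\begin{aligned}
K_1:\quad&X_3=e_3,\quad X_4=tX_3+e_4,\quad X_1=(1-t)X_3+X_4+e_1,\quad X_2=tX_1-tX_3+X_4+e_2,\\
K_2:\quad&X_4=e_4,\quad X_2=X_4+e_2,\quad X_3=tX_2+e_3,\quad X_1=-tX_2+X_3+X_4+e_1.
\end{aligned}
$$

In this second model the pairs $(1,2)$ and $(2,3)$ reverse direction. Thus the single triangle in Back and Choi's theorem cannot be replaced by a union of two triangles, even when they carry the same graph.

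## 3 Computational lower bounds

### 3.1 Encoding constraints through local acyclicity

Partition the genes into blocks. Let $Z\sim N(0,\Sigma_0)$, where $\Sigma_0$ is block diagonal with blocks $I+\mathbf 1\mathbf 1^\top$. Mark some mesh vertices, no two in the same triangle. Give each marked vertex $h$ a DAG $F_h$ on the genes, and let $(A_h)_{jk}=\mathbf 1\{k\to j\in F_h\}$. With $\psi_h$ the hat function of $h$, define

$$X=U(s)^{-1}Z,\qquad U(s)=I-\sum_h\psi_h(s)A_h. \tag{1}$$

A *ranking* $\rho$ is a choice of total order within each block. Let $G^\rho$ join every gene to all later genes of its block. Give the gene of rank $i$ the coefficient $1/i$ on each earlier gene of its block, and the variance $1+1/i$. Call the resulting matrix $B^\rho$ and vector $v^\rho$. The ranking is *feasible* if $G^\rho\cup F_h$ is acyclic for every $h$.

**Lemma 1.** *The parameters that generate (1) correspond bijectively to the feasible rankings, through*

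$$\alpha=0,\qquad I-B(s)=(I-B^\rho)U(s),\qquad \sigma^2=v^\rho .$$

The law (1) can be written down and simulated without knowing a feasible ranking. Learning its graphs amounts to finding one.

### 3.2 Two triangles

**Theorem 2.** *For every satisfiable formula $\varphi$ in conjunctive normal form (CNF), one can construct in polynomial time a law on two adjacent triangles, with $O(|\varphi|)$ genes, whose parameters correspond bijectively to the satisfying assignments. Each Boolean variable is read from the direction of one edge. These parameters have in-degree at most four, nodal coefficients in $\{0,\pm1/2,1\}$, and variances in $\{3/2,2\}$.*

*Consequently, on two triangles, deciding whether a given rational parameter is identifiable is coNP-complete. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers the graphs of every identifiable parameter from its exact covariances.*

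On one triangle, recovery is polynomial by Proposition 2. On two, no necessary and sufficient replacement for Condition 1 can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$.

A formula with only the all-true and all-false solutions gives a class of exactly two members that disagree on the directions of at least $p/2$ edges. Markov equivalence classes, in contrast, are connected by single edge reversals (Chickering, 1995).

### 3.3 Enumerating orderings is optimal

Randomized SETH asserts that for every $\delta>0$ there is a clause width $\kappa$ such that no bounded-error algorithm decides satisfiability of $\kappa$-CNF formulas on $N$ variables in time $O(2^{(1-\delta)N})$.

**Theorem 3.** *Assume randomized SETH and fix $\varepsilon\in(0,1)$. No bounded-error algorithm with running time $(p!)^{1-\varepsilon}L^{O(1)}$ performs either of these tasks:*

*(a) recovering the local DAGs of every identifiable parameter from its exact covariances;*

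*(b) deciding whether a given rational parameter is identifiable.*

*This holds on regular triangulations of $[0,1]^2$ with $m\le p^{C(\varepsilon)}$ triangles.*

Proposition 2 gives the matching upper bound for both tasks.

The proof must store almost $\log_2p$ bits in each gene. As in Kim and Gonçalves (2013), we store a number as the position of a token among ordered markers. The obstacle is that our constraints can test only one comparison in each block, whereas locating a token takes two. Duplicating the blocks would lose a constant factor in the exponent.

We instead arrange tokens in arrays whose rows and columns sum to zero, so that one-sided comparisons test equality. This borrows from the unordered codes of Berger (1961) and the product codes of Elias (1954). Each entry can then be read either from the rest of its row or from the rest of its column. These two disjoint readings let us break ties between tokens, which makes the hard models identifiable.

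## 4 Posterior inference

Suppose now that we observe $n$ independent spots with locations uniform on a regularly triangulated unit square. Call a parameter *bounded* if $\alpha=0$, its nodal coefficients lie in $[-2,2]$, and its variances lie in $[1,2]$.

**Condition 2.** *There is a constant $c$ such that, for every bounded $\theta$ and every $\eta\in(0,1/2]$, the prior gives mass at least $\eta^{(mp)^c}$ to the parameters whose nodal values and variances are all within $\eta$ of those of $\theta$.*

For example, consider a spike-and-slab prior with fixed independent Gaussian slabs and baselines and inverse-gamma variances. It satisfies Condition 2 if each admissible indicator configuration has probability at least $\exp\{-(mp)^{O(1)}\}$.

**Theorem 4.** *Assume Condition 2.*

*(a) For the identifiable parameters constructed for Theorem 3, a sample of size $n=(mp)^{O(1)}$ suffices for the following. With probability at least $0.9$ over the data and a posterior draw $\theta'$, every topological ordering of every $G'_K$ is a topological ordering of the true $G_K$.*

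*(b) Assume also randomized SETH and fix $\varepsilon\in(0,1)$. No algorithm running in time $(p!)^{1-\varepsilon}(mnp)^{O(1)}$ samples the local graphs within expected total variation distance $1/4$ of their posterior. This remains true if accuracy is required only for data from bounded parameters that satisfy Condition 1 on every triangle.*

The expectation is over the data, which the algorithm receives to polynomially many binary digits.

The last sentence of (b) is compatible with Proposition 2. The variation required by Condition 1 can be too small for the sample to detect, even when the sample determines the orderings. Condition 1 holding with prior probability one therefore gives no worst-case guarantee for a sampler.

## 5 Discussion

Without a shared ordering, the common error variances of SpaDAG couple constraints from different triangles. This coupling identifies many models outside the scope of Condition 1. Under randomized SETH, it also makes factorial time unavoidable in the worst case. Component reversals and other blocked moves can help in practice, but under Condition 2 they cannot improve that exponent.

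Our hard models are built from exact cancellations or small perturbations of them, and the factorial bound uses many more triangles than genes. The results do not imply slow mixing on the renal carcinoma data of Back and Choi. We leave open whether a fixed number of triangles permits recovery in time $2^{O(p)}$, and whether the generic models of Theorem 1 can be recovered in polynomial time.

# Supplementary Material

## S1 Proofs of Propositions 1 and 2

**Lemma S1.** *Let $X$ given $s\in K$ be Gaussian. Suppose that $\operatorname{Cov}\{U(s)X\mid s\}=\Sigma_0\succ0$, where $U$ is affine with unit diagonal, its off-diagonal support is a DAG $R$, and $U(s_K)=I$ for some $s_K\in K$.*

*(i) If no edge of $R$ enters a set $S$ from outside and $k\in S$, then*

$$1/\operatorname{Var}(X_k\mid X_{S\setminus k},s)=U(s)_{S,k}^\top\,(\Sigma_{0,SS})^{-1}\,U(s)_{S,k}. \tag{S1}$$

*This is constant on $K$ exactly when $k$ has no $R$-child in $S$.*

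*(ii) The vector $v^\pi$ is constant on $K$ exactly when $\pi$ is a topological ordering of $R$. In that case $I-B^\pi(s)=\{I-B^\pi(s_K)\}U(s)$.*

*Proof.* In (i), $(UX)_S=U_{SS}X_S$. Hence $X_S$ has precision $U_{SS}^\top(\Sigma_{0,SS})^{-1}U_{SS}$, which gives (S1). The affine vector $U(s)_{S,k}$ is non-constant exactly when $k$ has a child in $S$. In that case the quadratic part of (S1) is nonzero.

For (ii), suppose that $\pi$ is a topological ordering of $R$. Then $\{I-B^\pi(s_K)\}U(s)$ is unit triangular in the order $\pi$, and it transforms $X$ into independent variables with variances $v^\pi(s_K)$. Uniqueness of the Cholesky factorization gives the claim. Otherwise, let $k$ be the last gene that has an $R$-child before it. Applying (i) to the set consisting of $k$ and its predecessors shows that $v_k^\pi$ varies. ∎

The lemma applies to $U_K$ with $\Sigma_0=\Sigma(s_K)$.

We also use the standard fact that, at one location, $\Theta$ and $\sigma^2$ determine an acyclic $B$. Indeed,

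$$\Theta_{kk}=1/\sigma_k^2+\sum_j\beta_{jk}^2/\sigma_j^2. \tag{S2}$$

The sinks are therefore the genes with $\Theta_{kk}=1/\sigma_k^2$. A sink has $\beta_{kj}=-\sigma_k^2\Theta_{kj}$ for $j\ne k$. Marginalize it out and repeat.

*Proof of Proposition 1.* If $\theta'$ is equivalent to $\theta$, a topological ordering of $G'_K$ has $v^\pi\equiv\sigma'^2$ on $K$. Lemma S1 gives $\sigma'^2\in V_K$. The variances determine $B'$, and the mean then determines $\alpha'$, so the map is injective. If $G_K$ and $G'_K$ share a topological ordering on some triangle, the variances agree and $\theta'=\theta$.

Conversely, let $v\in\bigcap_KV_K$. On each $K$, set $B'=B^{\pi_K}$ for a topological ordering $\pi_K$ of $R_K$ that realizes $v$. Lemma S1 gives $I-B'=M_K(I-B)$ for a constant matrix $M_K$. At a point common to two triangles, the two definitions of $B'$ agree because they have the same precision and variances. Thus $B'$ and $\alpha'=(I-B')E(X\mid s)=M_K\alpha$ are continuous and piecewise affine. ∎

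*Proof of Proposition 2.* To test whether $v\in V_K$, repeatedly marginalize out a gene $k$ whose current diagonal precision entry is identically $1/v_k$ on $K$. If all genes are removed, the reverse of the removal order realizes $v$ and yields the coefficients. If $v\in V_K$, then by (S2) the removable genes are exactly the sinks of the corresponding graph, so the procedure succeeds.

By the proof of Lemma S1(i), the intermediate precision matrices remain quadratic. Their values are ratios of minors of $\Theta$, so their coefficients have polynomial length. Testing all $p!$ vectors $v^\pi$, computed at one location, on every triangle lists the class.

Removing at each step any gene with a constant diagonal entry produces some element of $V_K$, by Lemma S1(i). Under Condition 1 on $K$, only sinks of the remaining true graph are removed, so this element is $\sigma^2$. It then suffices to test one candidate from each triangle.

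A shared topological ordering of the $G_K$ is also one of $\bigcup_KR_K$, so this union is acyclic. Removing genes whose diagonal entry is constant on all triangles then succeeds. By continuity, the resulting variances are the same on every triangle. ∎

## S2 Proof of Theorem 1 and verification of Example 1

**A free edge can be reversed.** Let $k\to j$ be free with coefficient $b$, and put $a=b\sigma_k^2/(\sigma_j^2+b^2\sigma_k^2)$. In the system $(I-B)X=\alpha+\epsilon$, add $b$ times equation $k$ to equation $j$. Then subtract $a$ times the new equation $j$ from equation $k$. The new errors are independent, and the variance of error $j$ has increased.

Each $G_K$ has a topological ordering in which $j$ immediately follows $k$, because no other directed path joins them. The new system is unit triangular once these two positions are exchanged. It therefore defines a different equivalent parameter.

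**Two generic properties.** Let $G(\xi)$ be the graph of coefficients that are nonzero at a mesh vertex $\xi$. Choose $s_K$ so that every edge of $G_K$ has a nonzero coefficient there. For almost every $\lambda$, all its entries are nonzero and the rescaled model has these properties.

- (P1) If $\beta_{lk}$ varies on $K$, and $j$ is $l$ or a descendant of $l$ in $G_K$, then $k\to j\in R_K$.
- (P2) If a collider-free path in $G(\xi)$ joins $u$ and $w$, and $S$ is disjoint from that path, then $\operatorname{Cov}(X_u,X_w\mid X_S,\xi)\ne0$.

As in the usual proof of generic faithfulness (Spirtes et al., 2000), it is enough to show that finitely many polynomials in $\lambda$ are nonzero. For (P1), use the $(j,k)$ entry of

$$U_K(s)=I-\{I-B(s_K)\}^{-1}\{B(s)-B(s_K)\}$$

at a point where $\beta_{lk}(s)\ne\beta_{lk}(s_K)$. For (P2), use the minor $\det\Sigma(\xi)_{u\cup S,\,w\cup S}$. Each polynomial is nonzero when $\lambda$ equals one on the relevant path and zero elsewhere.

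Fix such a rescaled parameter, and suppose that a different parameter $\theta'$ is equivalent to it. Let $<_K$ be a topological ordering of $G'_K$. By Lemma S1, it is also a topological ordering of $R_K$. We find a free edge in three steps.

**Step 1.** *If $\xi$ is a vertex of both $K$ and $K'$, a collider-free path in $G(\xi)$ has the same earliest gene under $<_K$ and $<_{K'}$.*

Let $u$ be earliest under $<_K$, and let $w$ be another gene on the path. On the subpath from $u$ to $w$, let $w'$ be the earliest gene other than $u$. All genes strictly between $u$ and $w'$ on the path come after $w'$ under $<_K$.

Apply (P2) to $u$ and $w'$, with $S$ the predecessors of $w'$ other than $u$. It gives $\beta'_{w'u}(\xi)\ne0$, so $u<_{K'}w'$. If $w'\ne w$, induction on the shorter path from $w'$ to $w$ gives $w'<_{K'}w$.

**Step 2.** Call a directed path of $G_K$ *backward on $K$* if its terminal gene precedes all its other genes under $<_K$. *A path that is backward on one triangle is backward on all triangles, and its coefficients are constant on $\Omega$.*

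If an edge of the path varied on $K$, (P1) would place its tail before the terminal gene. So all its coefficients are nonzero constants on $K$, and the path lies in $G(\xi)$ for each vertex $\xi$ of $K$. By Step 1, it is backward on every triangle that meets $K$. Connectedness and continuity complete the step.

**Step 3.** Fix a triangle $K_0$. Since the parameters differ, $<_{K_0}$ is not a topological ordering of $G_{K_0}$, so a backward edge exists. Choose a backward edge $k\to j$ with $j$ earliest under $<_{K_0}$. Subject to this, take $k$ last in a fixed topological ordering of $G_{K_0}$. Its coefficient is constant on $\Omega$.

Suppose that some $G_K$ has another directed path from $k$ to $j$. Stop that path at its first gene $w$ with $w\le_Kj$. The stopped path is backward on $K$, and hence on $K_0$. There are two cases.

- If $w=j$, its last edge is backward, has head $j$, and has as its tail a proper descendant of $k$ in $G_{K_0}$. This contradicts the choice of $k$.
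- If $w\ne j$, the path $j\leftarrow k\to\cdots\to w$ is collider-free, has constant coefficients, and has earliest gene $w$ under $<_K$. Repeated use of Step 1 gives $w<_{K_0}j$. Since $w$ is the head of a backward edge, this contradicts the choice of $j$.

Hence $k\to j$ is free in the rescaled parameter, and therefore in $\theta$. ∎

**Example 1.** Put $Z=(X_1,\,X_2-tX_1,\,X_3,\,X_4-tX_3)$ on $K_1$, and $Z=(X_1,\,X_2,\,X_3-tX_2,\,X_4)$ on $K_2$. On both triangles, the second model becomes

$$Z_3=e_3,\qquad Z_4=e_4,\qquad Z_2=Z_4+e_2,\qquad Z_1=Z_3+Z_4+e_1.$$

Successive regressions in the order $1,2,3,4$ give the conditional means $0$, $Z_1/3$, $(2Z_1-Z_2)/5$, and $(Z_1+Z_2-Z_3)/3$. The residual variances are $(3,5/3,3/5,1/3)$. Substituting for $Z$ gives the table.

All coefficients leaving genes 1 and 3 vary on $K_1$, and all those leaving gene 2 vary on $K_2$. This gives Condition 1 on $\Omega$.

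## S3 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Within a block, the coordinates of $Z$ are a common standard normal variable plus independent standard normal errors. Regressing one coordinate on $i-1$ others gives coefficients $1/i$ and residual variance $1+1/i$. Thus an ordering that induces $\rho$ has regression parameters $(B^\rho,v^\rho)$ for $Z$, and $v^\rho$ determines $\rho$.

Suppose that a parameter generates (1). Apply Lemma S1 on each triangle, with $s_K$ an unmarked vertex. Every topological ordering of $G_K$ induces a ranking with $v^\rho=\sigma^2$, and it respects $F_h$ if $h\in K$. The ranking is therefore common to all triangles and is feasible.

Conversely, for feasible $\rho$, the matrix $(I-B^\rho)U(s)$ is continuous and piecewise affine. On each triangle, both factors are unit triangular in a common ordering. It therefore defines a parameter generating (1), which is unique given its variances. ∎

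Since $B=B^\rho$ at unmarked vertices, every $G_K$ contains $G^\rho$. Any topological ordering of any $G_K$ therefore reveals $\rho$.

*Proof of Theorem 2.* The construction is a two-digraph variant of partitioning a digraph into two acyclic sets (Bokal et al., 2004). By repeating literals, assume that each clause has at least two.

A *cell* $i$ is a block $\{a_i,b_i\}$. It is true if $b_i$ precedes $a_i$, and false otherwise. Give a variable with $o$ occurrences a chain of $2\max(o,1)$ cells. Assign its $r$th occurrence to cell $2r-1$ if the occurrence is positive, and to cell $2r$ if it is negative.

Let $H_2$ be the digraph on cells that has both arcs between consecutive cells of each chain. Obtain $H_1$ from $H_2$ by adding, for each clause, a directed cycle through the cells of its occurrences. Mark the two vertices that are not on the common side of the triangles, and set

$$F_1=\{b_i\to a_{i'}:i\to i'\in H_1\},\qquad F_2=\{a_i\to b_{i'}:i\to i'\in H_2\}.$$

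Both are acyclic. In $G^\rho\cup F_1$, the only possible edge into $b_i$ or out of $a_i$ is $a_i\to b_i$, which is present exactly when $i$ is false. So this graph is acyclic exactly when the false cells induce an acyclic subgraph of $H_1$. Symmetrically, $G^\rho\cup F_2$ is acyclic exactly when the true cells induce an acyclic subgraph of $H_2$.

The two-cycles force truth values to alternate along each chain. Given alternation, only clause arcs can join two false cells. The clause cycles are vertex-disjoint, so the remaining requirement is that each clause have a true cell. Lemma 1 now gives the bijection.

On the triangle containing $h$,

$$B=B^\rho+\psi_hA_h-\psi_hB^\rho A_h. \tag{S3}$$

The three terms have disjoint supports, and $H_1$ and $H_2$ have in-degree at most three. This gives the stated coefficients and in-degrees.

For coNP-hardness, take any formula $\varphi$ in variables $x_i$, and form

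$$\varphi^*=\bigwedge_{C\in\varphi}(z\vee C)\ \wedge\ \bigwedge_i(\neg z\vee\neg x_i). \tag{S4}$$

The assignment $z=1$, $x=0$ satisfies $\varphi^*$. Its parameter is computable in polynomial time, and it is identifiable exactly when $\varphi$ is unsatisfiable. For membership in coNP, a certificate of non-identifiability is an ordering whose variance vector differs from $\sigma^2$ and passes the tests in Section S1.

Finally, a polynomial-time recovery algorithm would find the solution of every uniquely satisfiable formula. This implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986). ∎

## S4 Proof of Theorem 3

### S4.1 Forbidden patterns

A *pattern* is a conjunction of comparisons "$u_i$ precedes $v_i$", for $i=1,\dots,r$, that lie in $r\ge1$ distinct blocks. To forbid it, mark a new vertex $h$ and set

$$F_h=\{v_i\to u_{i+1}:1\le i\le r\},\qquad u_{r+1}=u_1.$$

The graph $G^\rho\cup F_h$ has a cycle exactly when $\rho$ satisfies the pattern. This is immediate for $r=1$. For $r\ge2$, a cycle cannot stay within one block. It must therefore pass through all $r$ blocks, entering block $i$ at $u_i$ and leaving at $v_i$.

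Each $F_h$ is a matching. Any $q$ patterns fit on a regular triangulation with $O(q)$ triangles, by marking only grid points with two even indices.

### S4.2 The encoding

Logarithms in this section have base two.

**Lemma S2.** *Fix positive integers $\kappa,f,g$. Let $\varphi$ be a $\kappa$-CNF formula on $N$ variables, all but at most one of which occur in at most $f$ clauses. In time polynomial in $N$, one can construct blocks and patterns such that the rankings avoiding all patterns correspond bijectively to the solutions of $\varphi$. The bijection is computable in polynomial time in both directions, and the number of genes is*

$$p=\{(1+1/g)^2+o(1)\}\,N/\log N .$$

*Proof.* For large $N$, put

$$\ell=\lfloor\log N-3\log\log N\rfloor,\qquad d=2^\ell,\qquad W=g^2d.$$

**Groups and colors.** Split the variables into $N/(g^2\ell)+O(1)$ groups of at most $g^2\ell$ variables. Give the exceptional variable a group and a color of its own. Every other group shares a clause with $O(\ell)$ groups. Greedy coloring therefore uses $O(\ell)$ colors and gives different colors to groups that share a clause.

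**Genes.** For each color, create $(g+1)^2$ blocks, indexed by the positions of a $(g+1)\times(g+1)$ array. Each block contains $2W$ numbered *markers* and one *token* for each group of that color. Thus

$$p=(g+1)^2\{N/(g^2\ell)+O(d\ell)\}.$$

This has the stated size, because $d\ell\le N/\log^2N$.

Forbid marker $i+1$ from preceding marker $i$, for every $i$ and every block. The *value* of a token is the number of markers before it, minus $W$. For an integer $w\in[-W,W]$, "value $\ge w$" says that marker $W+w$ precedes the token. Similarly, "value $\le w$" says that the token precedes marker $W+w+1$. The vacuous inequalities "$\ge-W$" and "$\le W$" are omitted from patterns.

The values of the tokens of group $i$ form an array $y^i$. Inequalities between arrays are entrywise.

**Codewords.** Call an integer array with entries in $[-W,W]$ *balanced* if every row and column sums to zero. Write each assignment of a group as a $g\times g$ array of digits in $\{0,\dots,d-1\}$. Append the unique row and column that make it balanced, and call the result a *codeword* of that group. Its entries have absolute value less than $W$. For balanced arrays,

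$$y\ge w\iff y=w. \tag{S5}$$

**Patterns.** We forbid four further families.

1. For each group and each row or column, forbid $y\ge w$ on that line for every integer vector $w\in[-W,W]^{g+1}$ with sum $1$. Also forbid $y\le w$ for every such vector with sum $-1$. A line with positive sum dominates a vector of the first kind, and a line with negative sum is dominated by one of the second kind. A line with zero sum does neither. These patterns therefore say exactly that every $y^i$ is balanced.

2. For each group $i$ and each balanced $w$ that is not one of its codewords, forbid $y^i\ge w$. By (S5), this says that $y^i$ is a codeword.

3. For each clause, consider every choice of codewords $w^i$ for its groups that falsifies it. Forbid the conjunction of the inequalities $y^i\ge w^i$. The coloring places these comparisons in distinct blocks. By (S5), this family says that the encoded assignment satisfies $\varphi$.

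4. Take groups $i<i'$ of the same color, a position $(a,b)$, and respective codewords $w,w'$ with $w_{ab}=w'_{ab}$. Forbid the conjunction of the following:
   - the token of $i'$ precedes the token of $i$ in block $(a,b)$;
   - $y^i_{ab'}\ge w_{ab'}$ for all $b'\ne b$;
   - $y^{i'}_{a'b}\le w'_{a'b}$ for all $a'\ne a$.

A pattern in family 4 uses block $(a,b)$, the rest of its row, and the rest of its column, so its blocks are distinct. For balanced arrays, its last two parts imply

$$y^i_{ab}\le w_{ab}=w'_{ab}\le y^{i'}_{ab},$$

while its first part implies $y^{i'}_{ab}\le y^i_{ab}$. It can therefore hold only for two tokens of equal value that appear in decreasing order of group index. Conversely, any such pair triggers the pattern with $w=y^i$ and $w'=y^{i'}$. Family 4 thus says exactly that ties are broken by increasing group index.

The token values and the tie rule determine the ranking, which proves the bijection. Every pattern listed has at least one non-vacuous comparison. Their number is polynomial in $N$, since $\kappa,f,g$ are fixed and $W=O(N)$. ∎

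### S4.3 The reduction

We use two published results.

- **Sparsification** (Impagliazzo et al., 2001). For every $\kappa$ and $\delta>0$ there is an $f$ with the following property. Any $\kappa$-CNF formula on $N$ variables can be written, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ $\kappa$-CNF formulas on the same variables, in each of which every variable occurs in at most $f$ clauses.
- **Isolation** (Calabro et al., 2008). The optimal randomized exponents for $\kappa$-SAT, and for $\kappa$-SAT restricted to formulas with at most one solution, have the same limit as $\kappa\to\infty$.

By randomized SETH and isolation, choose $\kappa$ so that formulas with at most one solution cannot be decided in time $O(2^{(1-\varepsilon/5)N})$. Choose $g$ with $(1-\varepsilon)(1+1/g)^2<1-\varepsilon/2$.

Given such a formula, sparsify it with $\delta=\varepsilon/4$. Each resulting formula has at most one solution. Apply Lemma S2 and Section S4.1 to each of them. This yields laws of the form (1) with $m$ and $L$ polynomial in $N$, and hence in $p$, and with

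$$\log p!\le p\log p\le\{(1+1/g)^2+o(1)\}N.$$

Suppose that an algorithm for task (a) exists. Run it on each $\Theta=U^\top\Sigma_0^{-1}U$, stopping at its time bound. Decode an assignment from its output, and accept only if that assignment satisfies the original formula.

If the original formula is satisfiable, some sparse formula has exactly one solution. By Lemma 1, its law comes from an identifiable parameter, so the procedure accepts with probability at least $2/3$. It never accepts an unsatisfiable formula. The total time is

$$2^{\varepsilon N/4}\,2^{(1-\varepsilon/2)N}N^{O(1)}=O(2^{(1-\varepsilon/5)N}),$$

which contradicts the choice of $\kappa$.

For task (b), replace each sparse formula by (S4). This has bounded width, and only $z$ has unboundedly many occurrences, so Lemma S2 applies. The parameter of its known solution is identifiable exactly when the sparse formula is unsatisfiable. Repeating each call $O(N)$ times controls the total error probability and gives the same contradiction. ∎

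## S5 Proof of Theorem 4

Let $\theta$ be an identifiable parameter from Section S4, with ranking $\rho$. Let $P_\theta$ be the joint law of a location and its expression vector. Since each $F_h$ is a matching, (S3) puts the nodal coefficients in $[-1/2,3/2]$, so $\theta$ is bounded. Also $\|U\|\le2$, and $U^{-1}=I+\psi_hA_h$ on a triangle containing $h$. Hence $\Theta(s)\preceq4I$ and $\operatorname{Var}(X_j\mid s)\le8$.

**Separation.** Put $\tau=c_0/(mp^2)$ for a small absolute constant $c_0$. We show that every parameter $\theta'$ with $\mathrm{TV}(P_\theta,P_{\theta'})\le\tau$ has the property in (a).

For univariate normal laws with variances $v,v'$ and arbitrary means,

$$\mathrm{TV}\ge\min\{1,|v'/v-1|\}/200$$

(Devroye et al., 2018, Theorem 1.3). Call a location *good* if the two conditional laws there are within total variation distance $15m\tau$. By Markov's inequality, every set of locations with probability at least $0.07/m$ contains a good location.

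Let $\pi$ be any topological ordering of $G'_K$. Apply the univariate bound to all linear combinations of $X$, and recall that a residual variance is a minimum over such combinations. At every good $s\in K$, this gives

$$|\sigma_j'^2/v_j^\pi(s)-1|\le\zeta:=3000c_0/p^2\qquad\text{for all }j. \tag{S6}$$

Suppose that $K$ contains a marked vertex $h$ and that $\pi$ does not respect $F_h$. Choose $k$ and $S$ as in the proof of Lemma S1(ii), and let $j$ be the unique $F_h$-child of $k$. By (S1), $1/v_k^\pi$ is a quadratic in $t=\psi_h(s)$ with leading coefficient

$$\{(\Sigma_{0,SS})^{-1}\}_{jj}\ge1/\operatorname{Var}(Z_j)=1/2.$$

The parts of $K$ where $t$ lies in $[0,0.1]$, $[0.3,0.4]$, and $[0.6,0.7]$ each have probability at least $0.07/m$. Choose a good location in each. By (S6) and $1/v_k^\pi\le4$, the three values of the quadratic differ by $O(\zeta)$. Its leading coefficient is their second divided difference, so it is $O(\zeta)$. This is a contradiction for small $c_0$.

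Thus $\pi$ respects $F_h$ whenever $h\in K$. On every triangle, (S6) now puts $\sigma_j'^2$ within $2\zeta$ of $1+1/i$, where $i$ is the rank of $j$ in its block under $\pi$. These values are at least $p^{-2}$ apart. For small $c_0$, all topological orderings of all the $G'_K$ therefore induce one ranking. That ranking is feasible, so it equals $\rho$. By Lemma 1, each such ordering is a topological ordering of $G_K$.

**Concentration.** We follow the testing argument of Schwartz (1965), with sets in the style of Yatracos (1985). On each triangle, the log density ratio of $P_{\theta'}$ to $P_\theta$ is a polynomial of degree at most two in each of $s$ and $x$. The sets on which these log ratios are positive therefore form a class of VC dimension $O(mp^2)$.

Reject $\theta$ if the empirical probability of one of these sets differs from its $P_\theta$-probability by more than $\tau/2$. By the Vapnik–Chervonenkis inequality, the type I error is at most $0.01$ once $n\ge Cmp^2\tau^{-2}\log(1/\tau)$. By Hoeffding's inequality, the type II error is at most $e^{-n\tau^2/2}$ at every $\theta'$ with $\mathrm{TV}(P_\theta,P_{\theta'})>\tau$.

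Let $\mathcal B$ be the $\eta$-neighborhood of $\theta$ in Condition 2. Every acyclic $B'$ has $\det(I-B')=1$, so for $\theta'\in\mathcal B$,

$$\mathrm{KL}(P_\theta,P_{\theta'})=\frac12\sum_j\left[\ln\frac{\sigma_j'^2}{\sigma_j^2}-1+\frac{E_\theta\{X_j-\alpha'_j-(B'X)_j\}^2}{\sigma_j'^2}\right]\le Cp^3\eta .$$

Take $\eta=c_1/(np^3)$ with $c_1$ small. Pinsker's inequality gives $\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\le0.01$ throughout $\mathcal B$. The same bound holds for the prior mixture over $\mathcal B$. Hence the likelihood ratio of that mixture to $P_\theta^n$ is at least $1/2$, except with probability $0.02$.

Outside this exceptional event, the prior integral of the likelihood ratio is at least $\eta^{(mp)^c}/2$. Fubini's theorem and the test then bound the expected posterior mass of $\{\theta':\mathrm{TV}(P_\theta,P_{\theta'})>\tau\}$ by

$$0.03+2e^{-n\tau^2/2}\,\eta^{-(mp)^c}.$$

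This is at most $0.1$ when $n$ is a sufficiently large fixed power of $mp$, which proves (a).

**Sampling.** Perturb the nonzero nodal coefficients of $\theta$ generically by less than $\eta$. The result $\tilde\theta\in\mathcal B$ is bounded and has the same graphs. None of its edge coefficients is constant on a triangle, so it satisfies Condition 1 on every triangle.

A sampler as in (b) has expected error at most $1/4$ under $P_{\tilde\theta}^n$, and hence at most $0.26$ under $P_\theta^n$. By (1), rounded data from $P_\theta^n$ can be simulated within total variation distance $0.01$ in polynomial time, without knowing $\rho$. By (a), a topological ordering of any returned graph reveals $\rho$ with probability at least $0.9-0.26-0.01>0.6$.

Running this procedure twice in place of the recovery algorithm in Section S4.3 contradicts randomized SETH. ∎
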